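# Sharpness in Deep Matrix Factorization Takes Almost Linearly Many Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamber and Parhi expressed the largest Hessian eigenvalue at a minimizer of deep matrix factorization as the norm of a sum of Kronecker products. At depth two their expression reduces to two spectral norms, so $O(\log d)$ products of the $d\times d$ factors with vectors approximate it to any constant accuracy. We prove that no comparable simplification exists at any larger depth. For every $\varepsilon>0$ there is $c>0$ such that, at every fixed depth $L\ge3$, an adaptive randomized algorithm needs $d^{1-\varepsilon}$ products to tell a flat minimum from one that is $L^c$ times sharper. This holds for every nonzero target of rank at most $d/2$. The exponent of $d$ is optimal, since $Ld$ products reveal all the weights. The gap is optimal up to the exponent of $L$, since spectral norms approximate the sharpness within a factor $L$. The proof hides a sharp direction of high rank along a graph of large girth.

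## 1 Introduction

A minimum is linearly stable for gradient descent with step size $\eta$ exactly when its *sharpness*, the largest eigenvalue of the Hessian, is at most $2/\eta$ [1]. For deep matrix factorization, Mulayoff and Michaeli [2] determined the sharpness of the flattest minima and regarded a closed form at general minima as intractable. Kamber and Parhi [3] then gave an exact expression at every minimizer, as the norm of a $d^2\times d^2$ matrix.

At depth two that expression is twice the sum of the squared spectral norms of the factors. At larger depths, spectral norms give only an upper bound and a sufficient condition for flatness. This leaves room for a better formula, perhaps one that involves singular vectors or longer products of the factors. The conclusion of [3] also asks how closed forms compare with iterative methods that use matrix–vector products. Both matters lead to one question.

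*Can the sharpness of a deep factorization be evaluated without reading essentially all of its weights?*

We show that it cannot, already at depth three and already for a constant-factor approximation. Table 1 summarizes the situation. To our knowledge, the only earlier lower bound at constant accuracy is the logarithmic one that holds for a single matrix.

**Table 1.** Matrix–vector products needed in dimension $d$.

| Quantity | Approximation factor | Products | Source |
|---|---|---|---|
| Top eigenvalue of one matrix | constant | $\Theta(\log d)$ | [4, 5] |
| Sharpness, $L=2$ | $1+\xi$ | $O(\xi^{-1/2}\log d)$ | [3] with [4] |
| Sharpness, any $L$ | $2L$ | $O(L^2\log(Ld))$ | [3] with [4] |
| Sharpness, any $L$ | exact | at most $Ld$ | reading the factors |
| Sharpness, any $L\ge3$ | $L^{c(\varepsilon)}$ | at least $d^{1-\varepsilon}$ | Theorem 3.1 (this paper) |

### 1.1 Contributions

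- The cost of deciding flatness with a constant gap is logarithmic in $d$ at depth two and almost linear at every larger depth (Theorem 3.1). The same lower bound holds for deciding dynamical stability (Corollary 3.3).
- The spectral-norm bound of [3] loses at most a factor $L$. Every estimate that uses polynomially fewer than $d$ products must also lose a power of $L$.
- Approximating the norm of a sum of boundedly many Kronecker products takes almost linearly many products with the factors, even if one factor in each term is known (Theorem 3.2).

### 1.2 Related Work

**Sharpness of Linear Networks.** Besides [2, 3], Josz [6] treats flat minima at depth two. Later work studies regularized factorizations [7] and the least attainable sharpness [8]. Our concern is the cost of evaluating the sharpness at a given minimizer.

**Matrix–Vector Complexity.** For one matrix, linear lower bounds for the top eigenvalue are known at inverse-polynomial accuracy [9], and the Lanczos method rules them out at constant accuracy [4]. The closest model to ours is that of Meyer, Swartworth and Woodruff [10]. They apply an unstructured matrix to Kronecker products of vectors and, under a conditioning assumption, obtain bounds exponential in the number of tensor factors. Our matrix has two tensor factors and as few as three terms, and the algorithm may query every factor separately.

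**Borrowed Ideas.** Aharonov et al. [11] used quantum expanders to show that boundedly many Kronecker products can single out a matrix of high rank. We obtain such expanders by Harrow's method [12] from a theorem of Kassabov [13]. Hiding a solution without changing local statistics is called quiet planting [14]. The forward–backward splitting in Lemma A.4 is modeled on the proof of Haagerup's inequality [15], and the Haar–Gaussian comparison in Lemma A.2 is due to Marcus and Pisier [16]. Appendix B uses a second-order perturbation gadget in the style of [17], and a moment identity of the kind that shows isotropic states to be separable [18].

## 2 Notation and Problem Setup

We write $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A *contraction* is a matrix of norm at most one.

Let $M\in\mathbb R^{d\times d}$ be nonzero, let $w=(W_1,\dots,W_L)$ consist of $d\times d$ factors, and set
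$$\mathcal L(w)=\|M-W_L\cdots W_1\|_F^2 .$$
The set of minimizers is $\Omega=\{w:W_L\cdots W_1=M\}$. Put $A_k=W_L\cdots W_{k+1}$ and $B_k=W_{k-1}\cdots W_1$, with empty products equal to $I$. By [3, Theorem 3.1], the sharpness at $w\in\Omega$ is
$$\lambda(w):=\lambda_{\max}(\nabla^2\mathcal L(w))=2\Big\|\sum_{k=1}^L A_kA_k^\top\otimes B_k^\top B_k\Big\|. \tag{1}$$
By [2, Theorem 1], its minimum over $\Omega$ is $\lambda_F=2L\|M\|^{2-2/L}$. A minimizer is *flat* if $\lambda(w)=\lambda_F$.

**Definition 2.1.** A *query* chooses $k$ and $v\in\mathbb R^d$ and returns $W_kv$ or $W_k^\top v$ exactly. An algorithm knows $M$ and $L$, may be randomized and adaptive, and may perform any measurable computation between queries. Its cost is its worst-case number of queries.

The upper bound of [3] is $\bar\lambda(w)=2\sum_k\|A_k\|^2\|B_k\|^2$. It is cheap in this model.

**Proposition 2.2.** For $w\in\Omega$ we have $\lambda(w)\le\bar\lambda(w)\le L\lambda(w)$, and $\bar\lambda(w)=\lambda(w)$ if $L=2$. For $\xi\in(0,1)$, $O(L^2\xi^{-1/2}\log(Ld))$ queries determine $\bar\lambda(w)$ to relative error $\xi$ with probability $0.99$.

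*Proof.* The terms in (1) are positive semidefinite, so the norm of their sum lies between the largest of their norms and the sum of their norms. Equality for $L=2$ is [3, Corollary 3.3]. Randomly started Lanczos finds the top eigenvalue of a positive semidefinite $d\times d$ matrix to relative error $\xi$, with failure probability $p$, in $O(\xi^{-1/2}\log(d/p))$ products [4]. Apply it to the $2L$ matrices $A_kA_k^\top$ and $B_k^\top B_k$. ∎

## 3 Depth Three and Beyond

Our main result is the following.

**Theorem 3.1.** For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $L\ge3$, let $d\ge d_0(\varepsilon,L)$, and let $M\in\mathbb R^{d\times d}$ satisfy $1\le\operatorname{rank}M\le d/2$. Any algorithm that, given $w\in\Omega$, distinguishes
$$\lambda(w)=\lambda_F\qquad\text{from}\qquad\lambda(w)\ge L^c\lambda_F$$
with probability at least $2/3$ makes at least $d^{1-\varepsilon}$ queries.

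In Section 4 we deduce it from a statement about general sums of Kronecker products.

**Theorem 3.2.** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for every integer $D\ge10^6$, some $J\le D^{C_\varepsilon}$ has the following property. For all large $n$ there are symmetric contractions $Y_1,\dots,Y_J\in\mathbb R^{n\times n}$ for which it takes at least $n^{1-\varepsilon}$ products with unknown symmetric contractions $X_1,\dots,X_J\in\mathbb R^{n\times n}$ to distinguish, with probability $2/3$,
$$\text{(low)}\quad\|S\|\le40\sqrt D\qquad\text{from}\qquad\text{(high)}\quad\lambda_{\max}(S)\ge D/5,$$
where $S=\sum_jX_j\otimes Y_j$.

The proof is in Appendix A, and its idea is as follows. Each vertex of a $D$-regular graph carries a hidden $m\times r$ matrix, where $r$ is much larger than the number of queries. Each edge carries a random orthogonal matrix that aligns scrambled, noisy copies of the matrices at its two ends. The alignment creates an eigenvalue of order $D$, while independent edge matrices give one of order $\sqrt D$.

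Now rotate one hidden matrix slightly. The unexplored part of each adjacent edge matrix can absorb the change, except for its component in the few directions that the algorithm has seen. The scrambling spreads that component over too many directions to follow, so it dies out before it can travel around a cycle. The algorithm therefore cannot notice the rotation, and many such rotations remove the alignment altogether.

**Corollary 3.3.** In the setting of Theorem 3.1, let $2/(L^c\lambda_F)<\eta\le2/\lambda_F$. Deciding whether a minimizer is linearly stable for gradient descent with step size $\eta$ takes at least $d^{1-\varepsilon}$ queries.

*Proof.* The first alternative in Theorem 3.1 gives $\lambda(w)\le2/\eta$, and the second gives $\lambda(w)>2/\eta$. ∎

## 4 Flatness

We now turn the low case of Theorem 3.2 into exact flatness. Rescaling all factors by the same number, or rotating the input and output spaces, leaves $\lambda/\lambda_F$ unchanged. So, for any $n'\le d/4$, we may assume that $M=\operatorname{diag}(0,0,\Sigma)$, where the two zero blocks have order $n'$ and $\Sigma$ is nonnegative and diagonal with $\|\Sigma\|=1$.

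First, we show that two channels which contribute nothing to the product can together determine the sharpness.

**Lemma 4.1.** Let $W_k',W_k''\in\mathbb R^{n'\times n'}$ with $W_L'=0$ and $W_1''=0$, and put $W_k=\operatorname{diag}(W_k',W_k'',\Sigma^{1/L})$. Let $P_k=B_k'^\top B_k'$ and $Q_k=A_k''A_k''^\top$ be formed from the first and second blocks, respectively. Then $w\in\Omega$ and
$$\lambda(w)=2\max\Big\{L,\ \Big\|\sum_kP_k\Big\|,\ \Big\|\sum_kQ_k\Big\|,\ \Big\|\sum_kQ_k\otimes P_k\Big\|\Big\}. \tag{2}$$

*Proof.* The product of the factors is $M$. With $\Sigma^0=I$,
$$A_kA_k^\top=\operatorname{diag}\big(1_{k=L}I,\ Q_k,\ \Sigma^{2(L-k)/L}\big),\qquad B_k^\top B_k=\operatorname{diag}\big(P_k,\ 1_{k=1}I,\ \Sigma^{2(k-1)/L}\big).$$
Hence the matrix in (1) splits into nine blocks. Since $\Sigma$ has entries in $[0,1]$ and one of them is $1$, the blocks $(3,3)$, $(3,1)$, $(2,3)$ and $(2,1)$ have the four norms in (2). The others have norms $\|P_L\|$, $\|Q_1\|$, $0$, $1$ and $1$. ∎

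Second, a sum with $J$ indefinite terms can be encoded in $L$ positive terms, even when $L=3$. The proof is in Appendix B.

**Lemma 4.2.** For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for every $L\ge3$, there are $D\ge10^6$ and $\nu>0$ with the following property. Each instance of Theorem 3.2 determines symmetric matrices $P_k,Q_k$ of a common order $n'\le4J^2n$, with $P_1=Q_L=I$ and spectra in $[\nu,1/\nu]$, such that:

1. The $P_k$ depend only on the $Y_j$. The $n\times n$ blocks of the $Q_k$ are polynomials in the $X_j$, and these polynomials do not depend on $n$.
2. Both $\|\sum_kP_k\|$ and $\|\sum_kQ_k\|$ are at most $L-\nu$.
3. The norm $\|\sum_kQ_k\otimes P_k\|$ is at most $L-\nu$ in the low case and at least $L^{1+c}+\nu$ in the high case.

*Proof of Theorem 3.1.* Apply Theorem 3.2 and Lemma 4.2 with $\varepsilon/2$ and $n=\lfloor d/(16J^2)\rfloor$. The choices
$$W_k'=P_{k+1}^{1/2}P_k^{-1/2}\quad(k<L),\qquad W_k''=Q_k^{-1/2}Q_{k-1}^{1/2}\quad(k>1)$$
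telescope to $B_k'=P_k^{1/2}$ and $A_k''=Q_k^{1/2}$, so they realize the given matrices in Lemma 4.1.

In $W_k''$, replace the functions $t^{\pm1/2}$ by polynomial approximations on $[\nu,1/\nu]$, accurate enough that each norm in (2) moves by less than $\nu$. These polynomials depend only on $\varepsilon$ and $L$. Since $W_L'=W_1''=0$ still holds, $w$ remains an exact minimizer. By (2), $\lambda(w)=2L=\lambda_F$ in the low case, and $\lambda(w)\ge L^c\lambda_F$ in the high case.

One query to $w$ can be answered with $O_{\varepsilon,L}(1)$ products with the $X_j$. The algorithm therefore needs $\Omega_{\varepsilon,L}(n^{1-\varepsilon/2})$ queries, which exceeds $d^{1-\varepsilon}$ for large $d$. ∎

**Remark 4.3.** Some hypothesis on the target is necessary. If $M=I$, every unit vector is a top singular vector, and [2, Theorem 2] shows that all $A_k$ and $B_k$ are orthogonal at a flat minimum. Then $\bar\lambda=\lambda_F$ at flat minima, and Proposition 2.2 decides the problem with $O_{L,c}(\log d)$ queries.

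## 5 Discussion

**Spectral Norms Cannot Be Repaired.** Consider any rule that uses $d^{o(1)}$ spectral norms of bounded-degree polynomials in the factors and their transposes, each to relative accuracy $d^{-o(1)}$. Such a rule costs $d^{o(1)}$ queries, so it cannot recognize flat minima at depth three, even with a constant gap. The failure of the converse in [3, Corollary 4.4] is thus shared by every criterion of this kind.

**Closed Forms and Lanczos.** At fixed depth and accuracy, Lanczos on the Hessian uses $O(\log d)$ Hessian–vector products, each of which applies the factors to $O(d)$ vectors. At depth two the closed form saves a factor of order $d$ over this. At larger depths, Theorem 3.1 shows that no formula saves a fixed power of $d$ at every constant accuracy.

**Limitations.** We count queries and do not bound arithmetic time. The hard minimizers have factors of norm $O_{\varepsilon,L}(\|M\|^{1/L})$, but we do not claim that training reaches them. The constant $c$ is very small and $d_0$ is very large. We have not determined the best exponent of $L$, or whether $\Omega(d)$ queries are necessary for one fixed gap.

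## 6 Conclusion

The sharpness of a matrix factorization can be approximated from logarithmically many products at depth two. From depth three onward it requires almost as many products as recovering the weights. In this sense the exact expression of [3] cannot be simplified further.

## Appendix A. Proof of Theorem 3.2

### A.1 Parameters

The letter $C$ denotes absolute constants, and $C_0\ge4$ is an absolute constant larger than all of them. Put $\alpha=\varepsilon/10$ and $\gamma=D^{-\beta}$, where $\beta\ge1$ is chosen below. For an integer $m$, always assumed large in terms of $\varepsilon$ and $D$, set
$$\delta=m^{-\alpha},\qquad r=\lceil m^{1-2\alpha}\rceil,\qquad q=\lfloor m^{1-4\alpha}\rfloor,$$
$$s=\Big\lceil\frac{\log m}{\log(1/\gamma)}\Big\rceil,\qquad \ell=2s+1,\qquad \rho=(\lceil16/\alpha\rceil+1)\ell .$$
By [19], there is a $D$-regular graph of girth greater than $2\rho$ on $N\le4D^{2\rho+1}$ vertices. Choose $\beta$, depending only on $\varepsilon$, so large that
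$$ND\le(C_0D)^{3\rho}\le m^{\alpha/10}. \tag{3}$$

**Lemma A.1.** There are $K\le D^{C\beta}$, independent of $r$, and orthogonal $r\times r$ matrices $H_{i,a}$ ($1\le i\le D$, $1\le a\le K$) such that for $i\ne j$ the map
$$\mathcal H_{ij}(G)=\frac1K\sum_a(H_{i,a}^\top H_{j,a})^\top G\,(H_{i,a}^\top H_{j,a})$$
satisfies $\|\mathcal H_{ij}(G)\|_F\le\gamma\|G\|_F$ whenever $\operatorname{tr}G=0$.

*Proof.* The symmetric groups have generating sets of bounded size whose Cayley graphs have a uniform spectral gap [13, Theorem 3]. Add inverses, and add copies of the identity until they form at least half of a list whose length is a fixed power of two. The average over this list has norm at most $1-1/C$ in every orthogonal representation without invariant vectors.

The standard representation of $\operatorname{Sym}(r+1)$ on $\mathbb R^r$ is absolutely irreducible, so conjugation has no invariant traceless matrix. Taking all products of $O(\beta\log D)$ list elements gives orthogonal matrices $H(b)$, indexed by a binary field $\mathbb F$ with $D\le|\mathbb F|\le D^{C\beta}$, whose average conjugation contracts traceless matrices by $\gamma$.

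Choose distinct $\theta_1,\dots,\theta_D\in\mathbb F$. For $a=(a_1,a_2)\in\mathbb F^2$, put $H_{i,a}=H(a_1+\theta_ia_2)$. For uniform $a$ and $i\ne j$, the two indices are independent and uniform. Hence $\mathcal H_{ij}$ is the average conjugation followed by its adjoint. ∎

### A.2 The Planted Model

Let $K$ divide $m$, and let $E_1,\dots,E_K$ be coordinate projections of rank $m/K$ that sum to $I_m$. Orient each edge $e$ of the graph, and call its tail and head half-edges $e^-$ and $e^+$. Write $\bar h$ for the half-edge opposite to $h$. Number the half-edges at each vertex by $i(h)\in\{1,\dots,D\}$.

A *twist* is a family $O=(O_h)$ of matrices in $SO(m)$, one for each half-edge. It defines orthogonal maps on $\mathbb R^{m\times r}$,
$$F_h(x)=O_h\sum_aE_a\,x\,H_{i(h),a}.$$
For $x$ of full column rank, write $|x|=(x^\top x)^{1/2}$ and $\pi(x)=x|x|^{-1}$. A *Gaussian matrix* has independent $N(0,1/m)$ entries.

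The law $\mathbb P^O$ is generated as follows. Draw independent $m\times r$ Gaussian matrices $\psi_v$ for the vertices and $z_h$ for the half-edges. For $h$ at $v$, put
$$x_h=(F_h\psi_v+z_h)/\sqrt2 .$$
Then draw the matrices $U_e\in O(m)$ independently and uniformly subject to
$$U_e\,\pi(x_{e^-})=\pi(x_{e^+}).$$
We regard $\mathbb P^O$ as the joint law of all $\psi_v$, $x_h$ and $U_e$.

The *planted* law $\mathbb P^I$ has $O_h=I$ for all $h$. The *null* law $\mathbb P^0$ is the average of $\mathbb P^O$ over independent Haar matrices $O_h$. Under $\mathbb P^0$, the frames $\pi(x_h)$ are independent and uniform, and independent of all the $|x_h|$. Consequently:

(N) Under $\mathbb P^0$, the $U_e$ are independent Haar matrices, and they are jointly independent of any single $x_h$.

We use the standard fact [21] that, except with probability $2e^{-u^2/2}$, a $k\times r$ Gaussian matrix has norm at most $(\sqrt k+\sqrt r+u)/\sqrt m$ and, if $k\ge r$, least singular value at least $(\sqrt k-\sqrt r-u)/\sqrt m$. Each $\psi_v$ and $x_h$ is a Gaussian matrix. So under every $\mathbb P^O$, except with probability $e^{-r}$,
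$$\|x^\top x-I\|\le C\delta\quad\text{for every }x\text{ among the }\psi_v\text{ and }x_h. \tag{G1}$$

### A.3 The Spectral Gap

For $j=(i,i',a,b)$, with $i,i'\le D$ and $a,b\le K$, let $X_j^0$ be the $N\times N$ block matrix whose $(v,u)$ block is $E_aU_eE_b$ if there is an edge $e$ from $u$ to $v$ with $i(e^-)=i$ and $i(e^+)=i'$, and zero otherwise. Each block row and block column has at most one nonzero block, so $X_j^0$ is a contraction. Put $Y_j^0=H_{i',a}H_{i,b}^\top$ and
$$X_j=\begin{pmatrix}0&X_j^0\\X_j^{0\top}&0\end{pmatrix},\qquad Y_j=\begin{pmatrix}0&Y_j^0\\Y_j^{0\top}&0\end{pmatrix}.$$
There are $J=D^2K^2\le D^{C_\varepsilon}$ indices. Let $S=\sum_jX_j\otimes Y_j$, which is a linear function of $U=(U_e)$.

**Lemma A.2.** We have $\mathbb P^I(\lambda_{\max}(S)\ge D/5)=1-o(1)$ and $\mathbb P^0(\|S\|\le40\sqrt D)\ge0.9$.

*Proof.* The symmetric dilation of $S^0=\sum_jX_j^0\otimes Y_j^0$ is a principal submatrix of $S$, so $\lambda_{\max}(S)\ge\|S^0\|$. View $S^0$ as the map $\Psi\mapsto\sum_jX_j^0\Psi Y_j^{0\top}$, and let $\Psi$ be the stack of the $\psi_v$. For the trivial twist,
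$$\langle\Psi,S^0\Psi\rangle=\sum_{e:u\to v}\langle F_{e^+}\psi_v,\ U_eF_{e^-}\psi_u\rangle .$$
For $h$ at $v$, write $F_h\psi_v=(x_h+\tilde x_h)/\sqrt2$, where $\tilde x_h=(F_h\psi_v-z_h)/\sqrt2$. For a fixed edge, $\tilde x_{e^+}$ and $\tilde x_{e^-}$ are independent Gaussian matrices, independent of $(x_{e^+},x_{e^-},U_e)$. So the term of $e$ equals $\frac12\operatorname{tr}(|x_{e^+}||x_{e^-}|)$ plus a centered variable of variance $O(1)$.

By (G1), Chebyshev's inequality and (3), with probability $1-o(1)$ all $ND/2$ terms equal $(\frac12+o(1))r$, and $\|\Psi\|_F^2=(1+o(1))Nr$. This gives $\|S^0\|\ge(\frac14-o(1))D$.

For the null law we use [20, Theorem 1.2 and (1.10)]. If $G_i$ are fixed symmetric matrices of order $k$ and $g_i$ are independent standard normals, then
$$\mathbb E\Big\|\sum_i g_iG_i\Big\|\le2\sigma+C(v\sigma)^{1/2}(\log k)^{3/4},$$
where $\sigma^2=\|\sum_iG_i^2\|$ and $v^2=\sup_{\|Z\|_F\le1}\sum_i\langle G_i,Z\rangle^2$.

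Replace the $U_e$ by independent $m\times m$ Gaussian matrices $\Gamma_e$. Each entry contributes a coefficient $m^{-1/2}(e_ke_l^\top+e_le_k^\top)\otimes Y_j$, where $k\neq l$ and $Y_j^2=I_{2r}$. Different entries give different pairs $\{k,l\}$, and each index lies in at most $Dm$ pairs. Hence $\sigma^2\le D$ and $v^2=4r/m$, so $\mathbb E\|S(\Gamma)\|\le2\sqrt D+o(1)$.

In the polar decomposition $\Gamma_e=U_e|\Gamma_e|$, the matrix $U_e$ is Haar and independent of $|\Gamma_e|$, and $\mathbb E|\Gamma_e|=c_mI$. The normalized traces of $|\Gamma_e|^2$ and $|\Gamma_e|^4$ have means $1$ and $2+1/m$, so Hölder's inequality gives $c_m\ge3^{-1/2}$. By Jensen's inequality,
$$\mathbb E\|S(U)\|\le\sqrt3\,\mathbb E\|S(\Gamma)\|\le4\sqrt D .$$
Now apply (N) and Markov's inequality. ∎

### A.4 Transcripts

Put $U_{e^-}=U_e$ and $U_{e^+}=U_e^\top$, so that $U_h\pi(x_h)=\pi(x_{\bar h})$ for every $h$. An *edge query* submits a vector $v$ at $h$ and receives $U_hv$ at $\bar h$.

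Fix a deterministic algorithm that makes $q$ edge queries. By subtracting components whose images are already known, we may assume that each vector submitted at $h$ is a unit vector orthogonal to all vectors previously submitted or received at $h$. Let $T_t$ be the transcript after $t$ queries.

At time $t$, let $V_h$ be the $m\times t$ matrix whose $k$th column is the $k$th query if it was submitted at $h$, and zero otherwise. Define $Z_h$ in the same way from the responses received at $h$. The nonzero columns of $V_h$ and $Z_h$ together are orthonormal. If $\Pi_h$ projects onto their span, the known part of $U_h$ is
$$\hat U_h=U_h\Pi_h=Z_{\bar h}V_h^\top+V_{\bar h}Z_h^\top. \tag{4}$$
We call these two contractions the *forward* and *backward* parts.

If the $U_e$ are independent Haar matrices, then given $T_t$ they remain independent, each uniform subject to $U_h\Pi_h=\hat U_h$. This follows by induction on $t$, because each query is determined by the past and constrains only one matrix.

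Let $\mathcal G_t^O$ be the event that (G1) holds and that, at time $t$, for all $a$ and all half-edges $h\ne h'$,
$$\|\Pi_hx_h\|\le C\delta, \tag{G2}$$
$$\|E_aO_h^\top Z_h\|^2\le C/K,\qquad\|Z_{h'}^\top O_{h'}E_aO_h^\top Z_h\|\le C\delta. \tag{G3}$$

**Lemma A.3.** For every fixed twist $O$ and every $t\le q$, conditions (G2) and (G3) hold under $\mathbb P^0$ except with probability $e^{-r}$.

*Proof.* By (N), $x_h$ is independent of $\Pi_h$, which has rank at most $q\le r$. So (G2) follows from the Gaussian norm bound.

Given the past, the $k$th response $y_k$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. Thus $\mathbb E[e^{\langle b,y_k\rangle}\mid T_{k-1}]\le e^{\|b\|^2/m}$ for every $b$ determined by $T_{k-1}$. If $b_k$ is determined by $T_{k-1}$ and $\sum_k\|b_k\|^2\le2$, it follows that
$$\mathbb P^0\Big(\sum_k\langle b_k,y_k\rangle>u\Big)\le e^{-mu^2/8}. \tag{5}$$

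For fixed unit vectors $b$ and $\xi$, the form $b^\top E_aO_h^\top Z_h\xi$ is such a sum. Take $u=C/\sqrt K$ and a union bound over $\frac14$-nets of the unit spheres of the range of $E_a$ and of $\mathbb R^t$. There are at most $9^{m/K+q}$ pairs, so the first bound in (G3) fails with probability at most $e^{-m/K}$.

For fixed unit vectors $\xi,\xi'$, expand $\xi'^\top Z_{h'}^\top O_{h'}E_aO_h^\top Z_h\xi$ into pairs of responses. The two responses in a pair arrive at different times, since $h\ne h'$. Group the pairs by the later response $y_k$. The earlier responses at any one half-edge are orthonormal, so the coefficient $b_k$ has norm at most $\max(|\xi_k|,|\xi_k'|)$. Apply (5) with $u=C\delta$ and at most $9^{2q}$ net pairs. The failure probability is at most $e^{-2r}$. A union bound over $a,h,h'$ finishes the proof. ∎

### A.5 Decay Along Paths

When a path enters a vertex at $h$ and leaves it at $h'\ne h$, associate with this passage the orthogonal map
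$$\mathcal F(x)=F_{h'}F_h^\top x=O_{h'}\sum_aE_aO_h^\top x\,H_{i(h),a}^\top H_{i(h'),a}. \tag{6}$$

**Lemma A.4.** Assume (G3). Consider a nonbacktracking path of $\ell$ edges, with known parts $\hat U_1,\dots,\hat U_\ell$ and passages $\mathcal F_1,\dots,\mathcal F_{\ell-1}$. Then, for every $x$,
$$\|\hat U_\ell\mathcal F_{\ell-1}\cdots\mathcal F_1\hat U_1x\|_F\le m^{-3\alpha/4}\|x\|_F .$$

*Proof.* Expand by (4) into $2^\ell$ products of contractions. We show that each product contains a segment of small norm.

*A forward part followed by a backward part.* By (6), this segment is
$$x\mapsto V_{\bar h'}\sum_a\big(Z_{h'}^\top O_{h'}E_aO_h^\top Z_h\big)V_{\bar h}^\top x\,H_{i(h),a}^\top H_{i(h'),a}.$$
By (G3) its norm is at most $CK\delta$.

*A run of $s+1$ forward parts.* If $x_1=\mathcal F(Z_hV_{\bar h}^\top x_0)$, then (G3) and the orthogonality of the $E_a$ give
$$x_1^\top x_1\preceq C\,\mathcal H_{i(h)i(h')}(x_0^\top x_0).$$
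The maps $\mathcal H_{ij}$ preserve the semidefinite order, the trace and the identity. After $s$ such steps, Lemma A.1 therefore yields
$$\|x_s\|^2\le C^s(1/r+\gamma^s)\|x_0\|_F^2\le2C^s\|x_0\|_F^2/r .$$
The last forward part has rank at most $q$, so its output has squared Frobenius norm at most $q\|x_s\|^2$. Since $q/r\le\delta^2$, the run has norm at most $2C^{s/2}\delta$.

*A run of $s+1$ backward parts.* This is the adjoint of a forward run on the reversed path, and it obeys the same bound.

A product with no segment of the first kind consists of backward parts followed by forward parts. Since $\ell=2s+1$, it contains one of the two runs. The total norm is thus at most $2^\ell(CK+2C^{s/2})\delta$, which is at most $m^{-3\alpha/4}$ by (3). ∎

The next lemma shows that an edge can absorb almost all of a perturbation outside its known subspace.

**Lemma A.5.** There is a measurable rule assigning to $(\Pi,x,x')$, with $\Pi$ an orthogonal projection, a matrix $R\in O(m)$ with $R\Pi=\Pi$ and the following property. Suppose that $x$ and $y$ satisfy the bound in (G1), that $\|\Pi x\|\le C\delta$, and that $U\pi(x)=\pi(y)$ with $U$ orthogonal. Suppose also that $\Delta=x'-x$ has $\|\Delta\|_F\le\delta$. Then $y'=UR\,\pi(x')|y|$ satisfies
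$$\|y'-y-U\Pi\Delta\|_F\le C\delta\|\Delta\|_F .$$
If $I$ is used in place of $R$, then $\|y'-y\|_F\le C\|\Delta\|_F$.

*Proof.* We use that a Lipschitz function on an interval is Lipschitz in Frobenius norm, with the same constant, on symmetric matrices with spectrum in that interval. Write $p=\pi(x)$ and $p'=\pi(x')$. Both $|x|$ and $|x'|$ are within $C\delta$ of $I$, and $\||x'|^{-1}-|x|^{-1}\|_F\le C\|\Delta\|_F$. From
$$p'-p=\Delta|x'|^{-1}+x(|x'|^{-1}-|x|^{-1})$$
we obtain
$$\|p'-p\|_F\le C\|\Delta\|_F,\qquad\|\Pi(p'-p)-\Pi\Delta\|_F\le C\delta\|\Delta\|_F .$$
The first inequality proves the last assertion of the lemma.

Let $\Pi^\perp=I-\Pi$. Choose $R$ to fix the range of $\Pi$ and to send $\pi(\Pi^\perp p')$ to $\pi(\Pi^\perp p)$. Set $R=I$ if these frames are undefined. Under the hypotheses they are defined, because $\|\Pi p\|,\|\Pi p'\|\le C\delta$. Then
$$Rp'-p=\Pi(p'-p)+\pi(\Pi^\perp p)\big(|\Pi^\perp p'|-|\Pi^\perp p|\big).$$
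Since $|\Pi^\perp p|^2=I-p^\top\Pi p$, and likewise for $p'$, the last term has Frobenius norm at most
$$C\|p'^\top\Pi p'-p^\top\Pi p\|_F\le C\delta\|\Delta\|_F .$$
Finally, $y'-y=U(Rp'-p)|y|$ and $\||y|-I\|\le C\delta$. ∎

### A.6 Changing the Twist

**Lemma A.6.** Let the twists $O$ and $O'$ differ at only one half-edge $h$, with $\|O_h-O_h'\|\le m^{-2}$. Let $t<q$, let $h_*$ be any half-edge, and let $\mathcal E$ be an event determined by $(T_{t+1},x_{h_*})$. Then
$$\mathbb P^O(\mathcal E\cap\mathcal G_t^O)\le e^{m^{-4}}\,\mathbb P^{O'}(\mathcal E).$$

The event $\mathcal E$ looks one query further than $\mathcal G_t^O$. This will allow an induction on $t$.

*Proof.* **Step 1: a tree.** Regard vertices and half-edges as *nodes*, carrying the matrices $\psi_v$ and $x_g$. Join each half-edge to its vertex by a *Gaussian link* and to its opposite by a *Haar link*.

Let $u$ be the vertex of $h$, and delete the link between $u$ and $h$. From each of these two nodes, follow all nonbacktracking paths and stop immediately after the $\rho$th Haar link. Since the girth exceeds $2\rho$, this produces two disjoint trees. Choose one that does not contain $h_*$. It is attached to the other nodes only by the deleted link at its root and by one Gaussian link at each leaf. Call these the *boundary links*.

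**Step 2: a reference law.** Relative to independent Gaussian matrices, the node matrices have a density under $\mathbb P^O$ equal to the product, over all Gaussian links $(v,g)$, of
$$2^{mr/2}\exp\Big(-\frac m2\|\psi_v\|_F^2-\frac m2\|x_g\|_F^2+\sqrt2\,m\langle F_g\psi_v,x_g\rangle\Big). \tag{7}$$
Let $\mathbb Q$ be the probability law obtained by omitting the boundary factors, with the $U_e$ drawn from the node matrices as before. Then $d\mathbb P^O=f\,d\mathbb Q$ and $d\mathbb P^{O'}=f'\,d\mathbb Q$, where $f$ and $f'$ are the products of the boundary factors for the two twists.

Under $\mathbb Q$, the variables of the tree are independent of those outside it. They can be generated from the following independent *coordinates*.

- The root carries a Gaussian matrix.
- A Gaussian link carries a Gaussian matrix $\zeta$. If the parent has matrix $x$, the child has $(F_gx+\zeta)/\sqrt2$ or $(F_g^\top x+\zeta)/\sqrt2$, according to the direction of the link.
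- A Haar link from $g$ to $\bar g$ carries a Haar matrix $U_g$ and the matrix $|x_{\bar g}|$. The child has $U_g\pi(x_g)|x_{\bar g}|$.

In particular, given $T_t$ and all variables outside the tree, the coordinates remain independent. The only change is that each $U_g$ is uniform subject to $U_g\Pi_g=\hat U_g$.

**Step 3: a measure-preserving map.** Define a map $\Theta$ that changes only the tree. Apply $F_h'F_h^\top$ to the root matrix if the root is $h$, and $F_h'^\top F_h$ if the root is $u$. Then regenerate the nodes from the root downward, keeping all $\zeta$ and all $|x_{\bar g}|$.

At a Haar link whose parent has changed from $x_g$ to $x_g'$, replace $U_g$ by $U_gR$, where $R$ is given by Lemma A.5 for $(\Pi_g,x_g,x_g')$. There is one exception. On the edge of query $t+1$, which $T_t$ determines, keep $U_g$.

The map at the root is a fixed isometry, so it preserves the Gaussian law. Each $R$ satisfies $R\Pi_g=\Pi_g$ and depends only on $T_t$ and on coordinates nearer the root. Given these, $U_gR$ has the same uniform law as $U_g$. Hence $\Theta$ preserves $\mathbb Q$. It also leaves $T_{t+1}$ and $x_{h_*}$ unchanged, so $1_{\mathcal E}\circ\Theta=1_{\mathcal E}$.

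**Step 4: the leaves barely move.** Assume $\mathcal G_t^O$, and let $\Delta$ denote the change in a node matrix. At the root, $\|\Delta\|_F\le2\sqrt r\,m^{-2}\le1/m$.

A Gaussian link does not increase $\|\Delta\|_F$, and a full passage through a vertex sends $\Delta$ to $\frac12\mathcal F\Delta$. By Lemma A.5, an ordinary Haar link sends $\Delta$ to $\hat U_g\Delta$, up to an error of at most $C\delta\|\Delta\|_F$. The exceptional link multiplies the norm by at most $C$. Inductively, $\|\Delta\|_F\le C(1+C\delta)^\rho/m\le\delta$ throughout the tree, so Lemma A.5 applies at every step.

Split a path from the root to a leaf into $\lceil16/\alpha\rceil+1$ blocks of $\ell$ edges. At most one block contains the exceptional edge. By Lemma A.4, every other block multiplies $\|\Delta\|_F$ by at most
$$m^{-3\alpha/4}+(1+C\delta)^\ell-1\le m^{-\alpha/2}.$$
Thus $\|\Delta\|_F\le m^{-8}$ at every leaf.

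**Step 5: comparison.** By the choice of the map at the root, the root factor of $f'\circ\Theta$ equals the root factor of $f$. On $\mathcal G_t^O$, the logarithm of each leaf factor (7) changes by at most $Cm\sqrt r\,m^{-8}$, and there are at most $ND\le m$ leaves. So $f\le e^{m^{-4}}f'\circ\Theta$ on $\mathcal G_t^O$. Therefore
$$\mathbb P^O(\mathcal E\cap\mathcal G_t^O)\le e^{m^{-4}}\int(1_{\mathcal E}f')\circ\Theta\,d\mathbb Q=e^{m^{-4}}\,\mathbb P^{O'}(\mathcal E).\qquad∎$$

### A.7 Completion of the Proof

Let $p_t$ be the supremum, over twists $O$, of the probability that $\mathcal G_t^O$ fails under $\mathbb P^O$. Two elements of $SO(m)$ are joined by a path of spectral-norm length at most $\pi$. By (3), any two twists are therefore joined by at most $m^3$ steps of the kind in Lemma A.6. Apply the lemma along these steps, and then average over a Haar final twist. For every $O$ and every event $\mathcal E$ determined by $(T_{t+1},x_{h_*})$, this gives
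$$\mathbb P^O(\mathcal E)\le e^{1/m}\big(\mathbb P^0(\mathcal E)+m^3p_t\big). \tag{8}$$

Fix $O$. At time $t+1$, the failure of (G3) is an event of this type, and so is the failure of (G2) at any one half-edge. Lemma A.3 and the bound for (G1) now yield
$$p_{t+1}\le e^{-r}+(ND+1)\,e^{1/m}\,(e^{-r}+m^3p_t)\le m^4(p_t+e^{-r}).$$
Since $p_0\le e^{-r}$ and $q\log m=o(r)$, we get $p_t\le(2m^4)^te^{-r}\le e^{-r/2}$ for all $t\le q$. By (8), every event $\mathcal E$ determined by $T_q$ satisfies
$$\mathbb P^I(\mathcal E)\le\mathbb P^0(\mathcal E)+O(1/m). \tag{9}$$
The bound is uniform over deterministic algorithms, so it also holds for randomized ones.

Given a large $n$, let $m$ be the largest multiple of $K$ not exceeding $n^{1-\alpha}$. Then $2Nm\le n$, and we pad the $X_j$ and $Y_j$ with zeros to order $n$. One product with an $X_j$ costs at most $2N$ edge queries, and $2Nn^{1-\varepsilon}\le q$. So (9) applies to every algorithm that uses at most $n^{1-\varepsilon}$ products.

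If such an algorithm were correct with probability $2/3$, Lemma A.2 would make it answer "high" with probability at least $2/3-o(1)$ under $\mathbb P^I$ and at most $0.4$ under $\mathbb P^0$. This contradicts (9). ∎

## Appendix B. Proof of Lemma 4.2

We give one construction that works at every depth and a second that gives a larger gap at large depth. No constant below depends on $n$.

### B.1 A Constant Gap at Every Depth

Take $D=10^6$. Let $f$ be a polynomial whose square approximates $1+t$ on $[-1,1]$. List the $2J$ pairs $(f(X_j),f(Y_j))$ and $(f(-X_j),f(-Y_j))$ as $(f_i,f_i')$. For $\Lambda>1$ and the standard basis $e_0,\dots,e_{2J}$ of $\mathbb R^{2J+1}$, define
$$\Gamma=\sum_{i\ge1}\Lambda^ie_ie_i^\top\otimes I,\qquad G=\sum_{i\ge1}\Lambda^{i/4}(e_ie_0^\top+e_0e_i^\top)\otimes f_i,$$
and define $G'$ in the same way from the $f_i'$. Put
$$\mathcal N=\Gamma\otimes I+I\otimes\Gamma,\qquad V=G\otimes G',\qquad H=\kappa V-\kappa^2\mathcal N .$$

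The kernel $\mathcal K$ of $\mathcal N$ is the copy of $\mathbb R^n\otimes\mathbb R^n$ on which both indices are $0$. The matrix $V$ maps $\mathcal K$ into $\mathcal K^\perp$, where $\mathcal N\succeq I$. The compression of $V\mathcal N^{-1}V$ to $\mathcal K$ is the positive semidefinite matrix
$$H_0=\sum_{i,i'\ge1}\frac{\Lambda^{(i+i')/2}}{\Lambda^i+\Lambda^{i'}}\,f_i^2\otimes f_{i'}'^{\,2}.$$
The diagonal coefficients equal $1/2$, and the others are at most $\Lambda^{-1/2}$. Moreover,
$$\tfrac12\sum_j\sum_\pm(I\pm X_j)\otimes(I\pm Y_j)=JI+S .$$
So we can choose $f$ and $\Lambda$, depending only on $J$, with $\|H_0-JI-S\|\le1$.

For $\xi\in\mathcal K$, $\zeta\in\mathcal K^\perp$ and $\kappa>\|V\|$, completing the square gives
$$\langle\xi+\zeta,H(\xi+\zeta)\rangle\le2\kappa\langle\zeta,V\xi\rangle-\kappa^2\Big(1-\frac{\|V\|}\kappa\Big)\langle\zeta,\mathcal N\zeta\rangle\le\frac{\langle\xi,H_0\xi\rangle}{1-\|V\|/\kappa}.$$
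Conversely, take a top unit eigenvector $\xi$ of $H_0$ and $\zeta=\kappa^{-1}\mathcal N^{-1}V\xi$. The Rayleigh quotient of $\xi+\zeta$ is $\lambda_{\max}(H_0)+O_J(1/\kappa)$. Hence, for $\kappa$ large in terms of $J$,
$$|\lambda_{\max}(H)-J-\lambda_{\max}(S)|\le2 .$$
With $\theta=J+10^5$, the number $\lambda_{\max}(H)-\theta$ is at most $-1$ in the low case and at least $1$ in the high case.

For a small $\tau>0$, set
$$Q_1=\tfrac{11}8I-\tfrac\tau2G-\tau^2\kappa\Gamma-\tfrac{\tau^2\theta}\kappa I,\qquad Q_2=\tfrac12I+\tau G,$$
$$P_L=\tfrac{11}8I-\tfrac\tau2G'-\tau^2\kappa\Gamma,\qquad P_2=\tfrac12I+\tau G',$$
and let all other $P_k$ and $Q_k$ equal $I$. The terms linear in $\tau$ cancel, and
$$\sum_kQ_k\otimes P_k=L\,I+\frac{\tau^2}\kappa(H-\theta I).$$
Both $\sum_kP_k$ and $\sum_kQ_k$ equal $(L-\frac18)I+O_J(\tau)$. Choose $\tau$, depending only on $J$, so that these two sums have norm at most $L-\frac1{16}$ and every $P_k$ and $Q_k$ has spectrum in $[\frac14,2]$.

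Then $\sum_kQ_k\otimes P_k$ is positive definite. Its norm is at most $L-\tau^2/\kappa$ in the low case and at least $L+\tau^2/\kappa$ in the high case. The order of the matrices is $(2J+1)n\le4J^2n$. For any fixed $L_0$, this proves the lemma for $3\le L<L_0$, with $c$ and $\nu$ small in terms of $\varepsilon$ and $L_0$.

### B.2 A Polynomial Gap at Large Depth

Let $D\ge10^6$ and $p=4J^2$. Evaluating polynomials of degree at most three over a binary field gives a list of $T\le(2Jp)^4$ tuples $g=(g_1,\dots,g_J)$, with $g_j\in\{\pm1\}^p$, whose coordinates are four-wise independent uniform signs when $g$ is drawn uniformly from the list. Define $\mu>0$ by $\mu^{-2}=4p(1600D+1)$, and put
$$Q(g)=\mu\sum_{i,j}X_iX_j\otimes g_ig_j^\top,\qquad P(g)=\mu\sum_{i,j}Y_iY_j\otimes g_ig_j^\top .$$
These are Gram matrices, so they are positive semidefinite. Their means have norm at most $\mu J\le1/4$.

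Let $\omega=\sum_{k\le p}e_k\otimes e_k$. Let $\mathsf F$ be the flip on $\mathbb R^p\otimes\mathbb R^p$, and let $\mathsf D$ project onto the span of the $e_k\otimes e_k$. After reordering tensor factors, the fourth moments of the signs give
$$\mu^{-2}\,\mathbb E[Q(g)\otimes P(g)]=S^2\otimes\omega\omega^\top+\sum_{i,j}X_i^2\otimes Y_j^2\otimes I+\sum_{i,j}X_iX_j\otimes Y_jY_i\otimes\mathsf F-2\sum_jX_j^2\otimes Y_j^2\otimes\mathsf D .$$
The first term has norm $p\|S\|^2$. The others have total norm at most $2J^2+2J\le p$. Hence $\|\mathbb E[Q(g)\otimes P(g)]\|$ is at most $1/4$ in the low case and at least $D/(2\cdot10^5)$ in the high case.

There is $C'=C'(\varepsilon)$ with $T+2\le D^{C'}$ for all $D\ge10^6$. For large $L$, take $D=\lfloor L^{1/C'}\rfloor$. Fill as many of the positions $2,\dots,L-1$ as possible with complete copies of the list of pairs $(Q(g),P(g))$. At least $L/4$ positions are filled. Set $P_1=Q_L=I$, and let all remaining matrices be zero.

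Both $\|\sum_kP_k\|$ and $\|\sum_kQ_k\|$ are at most $1+L/4$. The norm of $\sum_kQ_k\otimes P_k$ is at most $L/4$ in the low case. In the high case it is at least $LD/(8\cdot10^5)$, which is at least $2L^{1+1/(2C')}$ once $L\ge L_0(\varepsilon)$.

Finally, add a sufficiently small multiple of $I$ to every matrix other than $P_1$ and $Q_L$. This makes them positive definite and preserves the required inequalities for a suitable $\nu>0$. The lemma follows for $L\ge L_0$ with exponent $1/(2C')$. Taking the smaller of this exponent and the one from Section B.1 completes the proof. ∎
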